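\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setenumerate[1]{label=(\emph{\roman*}),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{Strategyproof Approximation Can Be as Hard as\\ Exact Optimization in Multi-Item Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exchange markets without money in which each of $n$ agents wants one of her target bundles. A strategyproof mechanism can satisfy the maximum number of agents, but it has to solve an NP-hard problem. We show that approximation does not remove this obstacle in general. For every polynomially bounded NP maximization problem, we define a class of markets with succinctly described demands that can be approximated as well as the problem itself. On this class, any polynomial-time strategyproof mechanism with ratio $n^{1-\varepsilon}$, even a randomized one, yields a randomized polynomial-time algorithm that solves the problem exactly. In one such class it is easy to come within one agent of the optimum, yet no polynomial-time strategyproof mechanism has ratio $n/10$ unless $\NP=\RP$. For explicitly listed demands, we prove a gap of $1+o(1)$ versus $n^{1-\varepsilon}$ on two constructed classes: lung exchange on a restricted domain, assuming $\NP\not\subseteq\Ppoly$, and pairwise kidney exchange with a side constraint, assuming $\NP\cap\coNP\not\subseteq\Ppoly$.
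\end{abstract}

\section{Introduction}

Organ exchanges, time banks and barter platforms reallocate resources without payments. Their participants often have a goal that is either met or not met. \citet{Aziz19} gave a general model of such markets and showed that incentives and efficiency are compatible in it. Under arbitrary constraints on the allocation, his \emph{constrained utilitarian priority} (CUP) mechanism is strategyproof and satisfies as many agents as possible, subject to every unsatisfied agent keeping her endowment.

That work leaves computation aside. CUP needs an exact optimum, which is NP-hard to find even for kidney exchange with cycles of length at most three \citep{ABS07}. One would like to use an approximation algorithm instead and keep the incentive guarantee. This raises the following question. \emph{If a class of exchange markets can be cleared almost optimally in polynomial time, can it be cleared reasonably well in polynomial time by a strategyproof mechanism?}

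A negative answer cannot come from incentives alone, because CUP is optimal. Nor can it come from computation alone, because a good algorithm is assumed to exist. \citet{ES24} remark that they know of no lower bound in mechanism design without money that uses both requirements at once.

Our main contribution is such a bound, in the form of a reduction from exact optimization to strategyproof approximation. For a maximization problem $\Pi$ with polynomially bounded values, we define \emph{dealer markets}, in which an instance of $\Pi$ describes how many goods an agent will give for each bundle. These markets inherit the approximation guarantees of $\Pi$. If $\Pi$ can be solved exactly in polynomial time, then CUP runs in polynomial time. If $\Pi$ cannot be solved exactly in randomized polynomial time, then no polynomial-time strategyproof mechanism has ratio $n^{1-\varepsilon}$ (Theorem~\ref{th:dealer}). Unless $\NP=\RP$, the loss can be linear in $n$ even when a trivial algorithm misses the optimum by at most one agent (Corollary~\ref{cor:sat}).

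We then show that the gap is not caused by succinct descriptions. We construct a class of lung exchange markets with explicit compatibility lists, no side constraints, and restricted sets of possible reports. An algorithm achieves ratio $1+o(1)$ on it, whereas strategyproof polynomial-time mechanisms cannot achieve $n^{1-\varepsilon}$ unless $\NP\subseteq\Ppoly$ (Theorem~\ref{th:lung}). Assuming $\NP\cap\coNP\not\subseteq\Ppoly$, the same gap arises in pairwise kidney exchange with an efficiently checkable side constraint (Theorem~\ref{th:kidney}). There, all compatibility graphs are allowed, and the mechanism only has to deter the hiding of acceptable donors.

All three results cover randomized mechanisms, and they rest on one idea. Suppose that many parties compete for a single opportunity to trade. A useful mechanism must favour a party that benefits many agents over parties that benefit few. Hence some small increase in the benefit raises the party's chance of trading noticeably. We arrange that each small increase can be made to depend on a hard computational problem. An algorithm can ignore a small increase. A strategyproof mechanism cannot, since the party could force it to notice by reporting narrower demands.

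\section{Related Work}

Priority mechanisms are strategyproof for pairwise kidney exchange \citep{RSU05}, for kidney exchange under arbitrary constraints \citep{Hat05}, and for lung exchange \citep{LT15}. \citet{Aziz19} unified these results. Market design for two-donor transplants is also studied by \citet{ESU17}.

For single-item exchange with cycles of length at most a constant $k$, \citet{ES24} give a polynomial-time strategyproof mechanism with ratio $k-1+\varepsilon$. \citet{DG10} give such approximations for assignment problems, including some whose optimum is strategyproof but NP-hard. Lower bounds in approximate mechanism design without money \citep{PT13} typically hold regardless of running time, or else regardless of incentives. \citet{CGHZ26} recently proved bounds of both kinds for kidney exchange with dual donors. \citet{CS04} give a setting without payments in which the optimal truthful mechanism is NP-hard to run, while a non-truthful mechanism shifts the computation to an agent. Their result does not concern approximation. We know of no earlier gap between efficient approximation algorithms and efficient strategyproof mechanisms without money in a setting where the optimum is strategyproof.

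With payments, such gaps are known for public projects \citep{PSS08} and for combinatorial auctions \citep{Dob11,DuV11,DoV12}. \citet{Dob09} and \citet{BDR23} construct settings with unbounded gaps. \citet{CIL12} and \citet{PS14} rule out black-box transformations for single-parameter agents. Closest in form to Theorem~\ref{th:dealer} is a result of \citet{NR07}, who show for a class of cost minimization problems that truthful VCG-based mechanisms are either optimal or arbitrarily bad. Our theorem places no restriction on the form of the mechanism.

We borrow several ideas from this literature. Arguing directly from one agent's incentives, without characterizing mechanisms, is due to \citet{Dob11}. Accumulating many small losses along a sequence of types appears in \citet{DuV11}. Hiding a bundle as a randomly masked solution of a hard problem appears in \citet{DoV12}. In those papers the agents have cardinal values and face prices, whereas here every utility is zero or one. Lemma~\ref{lem:teams} ends with a standard minimax and sampling argument (see, e.g., \citealp{LY94}).

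\section{Model and Concepts}

We use the model of \citet{Aziz19}. A market $(N,O,e,D)$ has a set $N$ of $n$ agents and a set $O$ of items, partitioned into endowments $e_i$. Agent $i$ has a \emph{demand set} $D_i$, whose members are her \emph{target} bundles. An allocation $x$ gives disjoint bundles $x_i$ to the agents. It \emph{satisfies} agent $i$, or satisfies $D_i$, if $x_i$ contains a member of $D_i$. It is \emph{strongly individually rational} (S-IR) if $x_i\supseteq e_i$ for every unsatisfied agent $i$.

A constraint $\rho$ may further restrict the feasible allocations. It does not depend on the reports, and it always permits the endowment allocation. The \emph{welfare} of an allocation is the number of satisfied agents. We write $\OPT$ for the maximum welfare of a feasible S-IR allocation.

\paragraph{Mechanisms}
A \emph{class} of markets is given by a set of public descriptions. Each description fixes $N$, $O$, $e$, $\rho$, and the demand sets that each agent may have. Every combination of these demand sets gives a market in the class.

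A \emph{mechanism} receives the description and the reported demand sets. It returns a feasible allocation that is S-IR with respect to the reports, and it may be randomized. It has \emph{ratio} $\alpha(n)$ if its expected welfare is at least $\OPT/\alpha(n)$ on every market with $n$ agents. Running time is measured in the length of the input.

A mechanism is \emph{strategyproof} if, whatever the others report, no agent can increase the probability that her true demand set is satisfied by reporting another of her possible demand sets. We do not require resistance to hiding endowments, which only strengthens our negative results.

CUP maximizes welfare and breaks ties lexicographically by a fixed priority order over the agents. It is strategyproof for every $\rho$ \citep[Theorem~2]{Aziz19}. Thus every class in this paper has a deterministic strategyproof mechanism with ratio $1$.

\paragraph{Safe reports}
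Fix the reports of all agents but $i$. A report $D_i'$ is \emph{safe} for $D_i$ if, when $D_i'$ is reported, every feasible S-IR allocation that satisfies $D_i'$ also satisfies $D_i$. Hiding some target bundles is always safe. If $M$ is strategyproof and $D_i'$ is safe for $D_i$, then
\begin{equation}\label{eq:safe}
\Pr[M(D_i)\text{ satisfies }D_i]\ \ge\ \Pr[M(D_i')\text{ satisfies }D_i'].
\end{equation}
An agent who makes a safe report never loses her endowment without being satisfied. So \eqref{eq:safe} is necessary even if agents regard that outcome as arbitrarily bad.

\section{Strategyproof approximation implies optimization in dealer markets}

An instance $\varphi$ of a \emph{maximization problem} $\Pi$ specifies a number $m\le|\varphi|$ and a function $v_\varphi\colon\{0,1\}^m\to\{0,1,\dots,|\varphi|\}$ that can be evaluated in polynomial time. Its maximum is $\opt(\varphi)$. After padding, this covers every NP maximization problem with polynomially bounded nonnegative integer values. Infeasible solutions are given value zero.

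The class $\mathcal D(\Pi)$ of \emph{dealer markets} has no constraint $\rho$. For some $T\ge1$, a market in it has the following $n=2T+1$ agents.
\begin{itemize}
\item A \emph{supplier} owns a licence $z$ and any number of \emph{tools}, arranged in pairs. She is satisfied if she keeps at least one tool from each pair.
\item Each of $T$ \emph{dealers} owns $T$ \emph{goods}. Her demand set is described by an \emph{offer}, which is her private information.
\item Each of $T$ \emph{clients} owns nothing and is satisfied by any one good.
\end{itemize}
A \emph{plain offer} $(R,a)$ consists of a set $R$ of tools from distinct pairs and an integer $a\ge0$. Its targets consist of $z$, the tools in $R$, and all but at most $a$ of the dealer's own goods.

A \emph{conditional offer} $(R,a,\varphi,\tau)$ also contains an instance $\varphi$ and a list $\tau=(\tau_1,\dots,\tau_m)$ of tools from distinct pairs that do not meet $R$. For $y\in\{0,1\}^m$, the set $\tau(y)$ contains $\tau_j$ if $y_j=1$, and the other tool of that pair if $y_j=0$. The targets consist, for some $y$, of $z$, the tools in $R\cup\tau(y)$, and all but at most $a+v_\varphi(y)$ of the dealer's goods.

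\begin{example}\label{ex:needs}
Let $\Pi$ be maximum satisfiability. A dealer then has a list of needs, each of which is met by certain tools, and she gives one extra good for every need that is met. Suppose that $T=3$ and that the pairs are $\{p,p'\}$ and $\{q,q'\}$. A dealer with $R=\emptyset$ and $a=0$ has three needs. The first is met by $p$, the second by $p'$ or $q$, and the third by $q'$. If she receives $z$, $p$ and $q$, she can serve two clients. No choice that the supplier accepts lets her serve three.
\end{example}

Without incentives, these markets are as easy as $\Pi$.

\begin{proposition}\label{prop:alg}
Let $\alpha\ge1$ and $\beta\ge0$. If a polynomial-time algorithm for $\Pi$ always finds value at least $\opt(\varphi)/\alpha-\beta$, then a polynomial-time algorithm for $\mathcal D(\Pi)$ always finds welfare at least $\OPT/\alpha-\beta$. If $\Pi$ can be solved exactly in polynomial time, then CUP runs in polynomial time on $\mathcal D(\Pi)$.
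\end{proposition}
\begin{proof}
In an S-IR allocation the supplier is satisfied. At most one dealer is satisfied, since each needs $z$, and the other dealers keep their goods. Reading $\opt(\varphi_i)$ as zero for a plain offer, we get
\[
\OPT=2+\min\bigl\{T,\ \max_i\,(a_i+\opt(\varphi_i))\bigr\}.
\]
For the first claim, run the algorithm on each $\varphi_i$ and trade with the dealer who then serves the most clients. For the second, CUP selects the highest-priority dealer among those who attain $\OPT$, and gives her goods to the highest-priority clients.
\end{proof}

\begin{theorem}\label{th:dealer}
Let $M$ be a strategyproof mechanism for $\mathcal D(\Pi)$.
\begin{enumerate}
\item Let $B$ be an integer with $v_\varphi\le B$, and suppose that $M$ has ratio at most $n/(2B+8)$ on markets with $n=2T+1$ agents. Then an optimal solution of $\varphi$ can be found, with probability at least $1/2$, from $(B+1)T^2$ runs of $M$ on markets generated in time polynomial in $T$ and $|\varphi|$.
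\item If $M$ runs in polynomial time and has ratio $n^{1-\varepsilon}$ for some $\varepsilon>0$, then $\Pi$ can be solved exactly in randomized polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from part (i) by taking $B=|\varphi|$ and the least odd $n$ with $n^\varepsilon\ge2B+8$. We prove part (i). A ratio is at least $1$, so $T>B$.

For each $s\in\{B+1,\dots,T\}$, give the supplier a \emph{block} of $m$ pairs of tools. Let $R_s$ contain one uniformly random tool from each pair of block $s$, with all choices independent. Put $R_{\le s}=R_{B+1}\cup\dots\cup R_s$, so that $R_{\le B}=\emptyset$. Define the plain offers
\[
P_s=(R_{\le s},\,s)\qquad(B\le s\le T).
\]
Choose a dealer $i$ uniformly at random, and let every other dealer report $P_B$. Let $p_s$ be the probability that $i$ is satisfied when she truthfully reports $P_s$. Probabilities are taken over $i$, the random tools and the coins of $M$.

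If $i$ reports $P_B$, the market does not depend on $i$. At most one dealer is satisfied, so $p_B\le1/T$. If $i$ reports $P_T$, then $\OPT=T+2$, while the welfare is at most $B+2$ whenever $i$ is unsatisfied. Therefore
\[
Tp_T+B+2\ \ge\ \frac{(T+2)(2B+8)}{2T+1}\ \ge\ B+4 .
\]
It follows that
\begin{equation}\label{eq:gap}
p_T-p_B\ \ge\ 1/T .
\end{equation}

Let $k=\opt(\varphi)$. For $s>B$, let $\tau$ list one uniformly random tool from each pair of block $s$, and consider the conditional offer
\[
Q_s=(R_{\le s-1},\ s-k,\ \varphi,\ \tau).
\]
Suppose that $i$ reports $Q_s$ and is satisfied. Since the supplier keeps a tool from every pair, $i$ holds $\tau(y)$ for exactly one $y$. We say that $M$ \emph{returns} $y$. We now use strategyproofness twice.

First, fix an optimal solution $y^*$. The set $\tau(y^*)$ has the same distribution as $R_s$ and is independent of $R_{\le s-1}$ and $i$. So we may couple the experiments by setting $R_s=\tau(y^*)$. Since $(s-k)+v_\varphi(y^*)=s$, every target of $P_s$ is then a target of $Q_s$. A dealer with offer $Q_s$ cannot gain by reporting $P_s$. Hence, on the report $Q_s$,
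\[
\Pr[M\text{ returns some }y]\ \ge\ p_s .
\]

Second, suppose that $M$ returns $y$ with $v_\varphi(y)<k$. Then $i$ holds $z$ and $R_{\le s-1}$, and she has given up at most $s-1$ goods. Her bundle therefore satisfies $P_{s-1}$. A dealer with offer $P_{s-1}$ cannot gain by reporting $Q_s$. Hence, on the report $Q_s$,
\[
\Pr[M\text{ returns a suboptimal }y]\ \le\ p_{s-1}.
\]

So $M$ returns an optimal solution with probability at least $p_s-p_{s-1}$. If $s$ is uniform in $\{B+1,\dots,T\}$, this probability is at least $(p_T-p_B)/(T-B)$, which is at least $1/T^2$ by \eqref{eq:gap}. Generating the market requires $k$ but not $y^*$. We run the experiment $T^2$ times for every $k\in\{0,\dots,B\}$ and keep the best solution returned. The failure probability is at most $(1-1/T^2)^{T^2}<1/2$.
\end{proof}

\begin{corollary}\label{cor:needs}
The markets of Example~\ref{ex:needs} have a polynomial-time algorithm with ratio $4/3$. Unless $\NP=\RP$, they have no polynomial-time strategyproof mechanism with ratio $n^{1-\varepsilon}$ for any $\varepsilon>0$.
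\end{corollary}
\begin{proof}
Maximum satisfiability is NP-hard and can be approximated within ratio $4/3$ \citep{GW94}. Apply Proposition~\ref{prop:alg} and Theorem~\ref{th:dealer}.
\end{proof}

\begin{corollary}\label{cor:sat}
There is a class of dealer markets on which welfare at least $\OPT-1$ can be found in polynomial time, but for which the following holds unless $\NP=\RP$. For no odd $n\ge11$ does a polynomial-time strategyproof mechanism have ratio $n/10$ on the markets with $n$ agents.
\end{corollary}
\begin{proof}
Let $v_\varphi(y)\in\{0,1\}$ be the truth value of a Boolean formula $\varphi$. Every $y$ has value at least $\opt(\varphi)-1$. Apply Proposition~\ref{prop:alg}, and Theorem~\ref{th:dealer}(i) with $B=1$.
\end{proof}

This bound is tight up to a constant factor. Always trading with the first dealer is strategyproof and has ratio at most $n/2$.

\begin{remark}\label{rem:safe}
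Both corollaries hold even if the mechanism only satisfies \eqref{eq:safe}. Define $Q_s$ for an arbitrary $k\in\{0,\dots,B\}$. If $\opt(\varphi)\ge k$, then $P_s$ is safe for $Q_s$ under the coupling above. If $\opt(\varphi)<k$, then $Q_s$ is safe for $P_{s-1}$. So, for uniform $s$, the probability that $Q_s$ is satisfied is at least $\mathbb E[p_s]$ in the first case and at most $\mathbb E[p_{s-1}]$ in the second. These two numbers differ by at least $1/T^2$, and all three quantities can be estimated by sampling. Thus $\opt(\varphi)$ can be computed with bounded error. Finally, $\NP\subseteq\mathsf{BPP}$ implies $\NP=\RP$.
\end{remark}

\section{Markets with Competing Teams}\label{sec:teams}

A dealer has exponentially many targets. To obtain markets with explicit demand sets, we replace her by a team whose key members are either all satisfied or all unsatisfied. Each such member's incentive constraint then constrains the probability that the whole team trades. This section contains the part of the argument that is common to our two constructions.

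In both constructions, a market has integer parameters $m\ge2$ and $1\le\ell\le m$. We put
\[
T=2^\ell,\qquad L=m\ell,\qquad T_s=\lceil 2^{s/m}\rceil\quad(0\le s\le L).
\]
Then $T_0=1$ and $T_L=T$. Since $2^{1/m}\le1+1/m$, we also have
\begin{equation}\label{eq:step}
T_s\le(1+1/m)\,T_{s-1}+1 .
\end{equation}

There are $T$ \emph{teams} and at most $2T$ \emph{outside agents}. Each team has at most $m^c$ members, where $c\ge1$ is a constant of the class. Thus $n\le2Tm^c\le2^{m+1}m^c$, which gives $1/m=O(1/\log n)$.

In every feasible S-IR allocation, either nobody is satisfied or exactly one team has satisfied members. That team is \emph{active}. It has a \emph{level} $s\in\{0,\dots,L\}$, and at most $2T_s$ outside agents are satisfied.

The \emph{state} of a team consists of its part of the public description and the reports of its members. A state has length polynomial in $m$, and the states of different teams can be combined freely. In the next lemma, the reports of the outside agents are fixed.

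\begin{lemma}\label{lem:teams}
Let $A$ be a language, and let $M$ be a polynomial-time mechanism with ratio $n^{1-\varepsilon}$, where $\varepsilon>0$, for a class as above. Suppose that for all $m$ and $\ell$, and all distributions $\mu$ on $A\cap\{0,1\}^m$ and $\nu$ on $\{0,1\}^m\setminus A$, there are random states $X_0,\dots,X_L$ and $Y_s(\chi)$, for $1\le s\le L$ and $\chi\in\{0,1\}^m$, with the following properties.
\begin{enumerate}
\item A fixed polynomial-time algorithm computes $Y_s(\chi)$ from $\chi$ and a random string. This string has length polynomial in $m$, and its distribution does not depend on $\chi$.
\item A team in state $X_0$ can be active only at level $0$. If a team is in state $X_L$, then $\OPT\ge T$.
\item Fix a team and the states of all other teams. Let $p(Z)$ be the probability that $M$ makes this team active when it has the random state $Z$. For $\varphi\sim\mu$ and $\psi\sim\nu$,
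\[
p(X_s)\le p(Y_s(\varphi))\qquad\text{and}\qquad p(Y_s(\psi))\le p(X_{s-1}).
\]
\end{enumerate}
Then $A\in\Ppoly$.
\end{lemma}
\begin{proof}
We may assume that $\varepsilon\le1$. Fix $b$ with $b\varepsilon\ge2c+1$. Let $m$ be large and put $\ell=\lceil b\log_2m\rceil\le m$, so that $m^b\le T\le2m^b$. We may assume that $A$ contains some but not all strings of length $m$.

Fix $\mu$ and $\nu$. Choose a team $g$ uniformly at random, and give the other teams independent copies of $X_0$. Let $\bar p(Z)$ be the probability that $g$ is active when it has the independent random state $Z$.

If $g$ also has state $X_0$, the market is independent of $g$. Hence $\bar p(X_0)\le1/T$. If $g$ has state $X_L$, property (ii) bounds the expected welfare from both sides:
\[
m^c+2+2T\,\bar p(X_L)\ \ge\ \frac{T}{(2Tm^c)^{1-\varepsilon}}\ \ge\ \frac{T^\varepsilon}{2m^c}\ \ge\ \frac{m^{c+1}}2 .
\]
For large $m$ this gives $\bar p(X_L)\ge2/T$. So some $s$ has $\bar p(X_s)-\bar p(X_{s-1})\ge\delta$, where $\delta=1/(TL)$. By property (iii),
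\[
\bar p(Y_s(\varphi))-\bar p(Y_s(\psi))\ \ge\ \delta .
\]
By averaging, we can fix $g$, the other teams' states, the string in (i) and the coins of $M$ so that this difference remains at least $\delta$. Whether $g$ is active is then computed from $\chi$ by a circuit $C$ with $\mathbb E_\mu[C]-\mathbb E_\nu[C]\ge\delta$. Its size is bounded by a polynomial in $m$ that does not depend on $\mu$ or $\nu$.

Consider the finite zero-sum game in which one player picks a circuit $C$ of at most this size, and the other picks strings $\varphi\in A$ and $\psi\notin A$ of length $m$. The payoff to the first player is $C(\varphi)-C(\psi)$. A mixed strategy of the second player matters only through its two marginals, so the value of the game is at least $\delta$. By the minimax theorem, there is a distribution over circuits with $\mathbb E[C(\varphi)]-\mathbb E[C(\psi)]\ge\delta$ for all such pairs.

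By Hoeffding's inequality and a union bound over the $2^m$ inputs, some $O(m/\delta^2)$ circuits have an average within $\delta/3$ of $\mathbb E[C(\chi)]$ for every $\chi$. Comparing this average with a fixed threshold decides $A$ on strings of length $m$.
\end{proof}

\section{Impossibility Results for Organ Exchange}

\subsection{Lung exchange}

In a \emph{lung exchange market}, each agent owns two items and has a list of compatible items. Her targets are the pairs of compatible items. We impose no constraint $\rho$, so exchanges may be of any size.

\begin{theorem}\label{th:lung}
There is a class of lung exchange markets, with restricted sets of possible compatibility lists, that has the following properties.
\begin{enumerate}
\item A deterministic polynomial-time algorithm has ratio $1+O(1/\log n)$.
\item Unless $\NP\subseteq\Ppoly$, no polynomial-time strategyproof mechanism has ratio $n^{1-\varepsilon}$ for any $\varepsilon>0$. This holds even if only safe reports have to be deterred.
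\end{enumerate}
\end{theorem}

We first explain how a team encodes a constraint satisfaction problem. Let $W$ be the set of satisfied agents in an S-IR allocation. The agents outside $W$ keep their items, and each member of $W$ needs two of the remaining $2|W|$ items. Hence each member of $W$ holds exactly two items, and \emph{every item owned by a member of $W$ is held by a member of $W$ with whom it is compatible}.

We use two kinds of agents. A \emph{relay} has one item that is compatible only with herself. If she is satisfied, she must keep that item. So she receives exactly one item and passes on her other item, which we call \emph{her} item. A \emph{gate} is compatible with exactly two items, both owned by others. If she is satisfied, she receives both and passes on both of her own.

The outside agents are relays: a \emph{hub} and \emph{clients} $1,\dots,T$. The item of client $j+1$ is compatible with client $j$. The item of client $1$ is compatible with the hub.

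A team is built from a set of variables $v$ with finite domains $\Sigma_v$ and a set of constraints. Each constraint specifies the allowed pairs of values of two distinct variables, and the constraint graph is connected. One variable $\lambda$ has domain $\{0,\dots,L\}$. Each variable $v$ also has a \emph{list} $\Lambda_v\subseteq\Sigma_v$.

The constraints on $v$, in a fixed order, are the \emph{stages} $1,\dots,d_v$ of $v$. For $\lambda$ we include one extra, final stage, called the \emph{exit}. For each $v$, the team has a relay called the \emph{owner} of $v$. It also has relays $[v,j,\alpha]$ for $0\le j\le d_v$ and $\alpha\in\Sigma_v$, which form \emph{layer} $j$ of $v$. The gates and all remaining compatibilities are as follows.
\begin{itemize}
\item The item of the owner of $v$ is compatible with every $[v,0,\alpha]$.
\item Suppose that a constraint is stage $j$ of $u$ and stage $k$ of $v$. For each allowed pair $(\alpha,\beta)$, a gate needs the items of $[u,j-1,\alpha]$ and $[v,k-1,\beta]$. Her first item is compatible with $[u,j,\alpha]$ and her second with $[v,k,\beta]$.
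\item For each $s\in\{0,\dots,L\}$, an exit gate needs the items of $[\lambda,d_\lambda-1,s]$ and of the hub. Her first item is compatible with $[\lambda,d_\lambda,s]$ and her second with client $T_s$.
\item The item of $[v,d_v,\alpha]$ is compatible with the owner of $v$ if and only if $\alpha\in\Lambda_v$.
\end{itemize}
Thus $\Lambda_v$ affects only the demand set of the owner of $v$.

\begin{lemma}\label{lem:csp}
In an S-IR allocation, either nobody is satisfied or exactly one team is active. All owners in the active team are satisfied, and the items they receive specify a solution of its constraints within its lists. If $\lambda=s$ in this solution, then the satisfied outside agents are the hub and clients $1,\dots,T_s$. The welfare is $G+T_s$, where $G$ depends only on the team's variables and constraints. Conversely, every solution within the lists gives such an allocation in polynomial time.
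\end{lemma}
\begin{proof}
Fix a variable $v$ and a stage $j$. Every satisfied relay $[v,j-1,\alpha]$ passes her item to a satisfied gate of stage $j$. That gate must pass an item to $[v,j,\alpha]$, who is then satisfied. Conversely, a satisfied relay of layer $j$ receives from exactly one satisfied gate of stage $j$, and that gate receives from exactly one satisfied relay of layer $j-1$. We obtain value-preserving bijections between the satisfied agents of layer $j-1$, of stage $j$ and of layer $j$.

Layer $0$ has one satisfied relay if the owner of $v$ is satisfied, and none otherwise. So if the owner is unsatisfied, no relay or gate of $v$ is satisfied. If she is satisfied, each stage has one satisfied gate and each layer has one satisfied relay, all with the same value $\alpha$. The item of the last relay must go to the owner, so $\alpha\in\Lambda_v$.

The gates of a constraint belong to both of its variables. By connectedness, all or none of the owners in a team are satisfied. In the first case, their values meet every constraint.

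An active team has a satisfied exit gate, who holds the hub's item. So the hub is satisfied, and no other team is active. The gate's second item goes to client $T_s$, whose item goes to client $T_s-1$, and so on down to the hub. The highest satisfied client must receive her item from a satisfied exit gate. Hence no further client is satisfied. For the same reason, no outside agent is satisfied if no team is active.

The number of satisfied team members does not depend on the solution, which gives the formula for the welfare. For the converse, pass the items along the relays and gates that correspond to the given solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lung}]
Let $A$ be an NP-complete language in which strings of length $m$ have certificates of length $r\ge1$, polynomial in $m$. Each team has public strings $\chi_1,\dots,\chi_L\in\{0,1\}^m$. Its main variables are $\lambda$ and the bits of $y=(y_1,\dots,y_L)$, where $y_s\in\{0,1\}^r$. Call $y_s$ \emph{valid} if it is a certificate for $\chi_s\in A$. We say that $y$ \emph{allows} level $s$ if
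\[
s=0,\qquad\text{or}\qquad y_s\text{ is valid},\qquad\text{or}\qquad s\ge2\text{ and }y_{s-1}\text{ is not valid}.
\]

We express the condition that $y$ allows $\lambda$ by binary constraints in the usual way. Take a polynomial-size circuit for it. Add a Boolean variable for each wire, with domain $\{1\}$ for the output wire, and tie the input wires to $\lambda$ and $y$. For each logical operation, add a variable that ranges over the consistent values of its wires, and tie it to each of them. Add vacuous constraints to make the graph connected. A pair $(\lambda,y)$ extends to a solution exactly when $y$ allows $\lambda$, and the extension is easy to compute.

The owner of a bit of $y$ may have any nonempty list. The owner of $\lambda$ may have any list $\{0,\dots,t\}$, and we call $t$ her \emph{cap}. All other lists are full, and every other agent has only one possible demand set. By Lemma~\ref{lem:csp}, this class has the form described in Section~\ref{sec:teams}, where the level is the value of $\lambda$.

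\emph{Part (i).} For every $y$ and every $t\ge1$, at least one of the levels $t$ and $t-1$ is allowed. This is clear for $t=1$. For $t\ge2$, level $t-1$ is allowed if $y_{t-1}$ is valid, and level $t$ is allowed otherwise.

For each team, the algorithm picks any $y$ within the lists. It uses the cap $t$ as the level if this is allowed, and $t-1$ otherwise. It then returns the best of these allocations. A team has at least $L\ge m$ owners, so $G\ge m$. By \eqref{eq:step}, we have $G+T_t\le(1+1/m)(G+T_{t-1})$. The ratio is therefore at most $1+1/m$.

\emph{Part (ii).} We apply Lemma~\ref{lem:teams}. Draw $\varphi_1,\dots,\varphi_L$ from $\mu$ and $\psi_1,\dots,\psi_L$ from $\nu$, all independently. Let $w_t$ be the first certificate for $\varphi_t$. The state $X_s$ has cap $s$ and strings
\[
\varphi_1,\dots,\varphi_s,\psi_{s+1},\dots,\psi_L .
\]
For $t\le s$, the bits of $y_t$ have singleton lists that force $y_t=w_t$. All other bits have the list $\{0,1\}$. The state $Y_s(\chi)$ is obtained from $X_{s-1}$ by replacing $\psi_s$ with $\chi$ and raising the cap to $s$. Properties (i) and (ii) of Lemma~\ref{lem:teams} are immediate.

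The definition of $Y_s(\chi)$ involves neither $\varphi_s$ nor $\psi_s$. So we may use these as the samples in property (iii). Recall that an owner is satisfied exactly when her team is active.

The state $Y_s(\varphi_s)$ arises from $X_s$ by enlarging the lists of the bits of $y_s$, one owner at a time. At each step, the smaller list is a safe report for the larger one. By \eqref{eq:safe}, the probability of being active does not fall. Hence $p(X_s)\le p(Y_s(\varphi_s))$.

In $Y_s(\psi_s)$, no $y_s$ is valid, and if $s\ge2$ the lists force $y_{s-1}$ to be valid. So the team cannot be active at level $s$. Cap $s$ is therefore a safe report for an owner whose true cap is $s-1$. Her truthful report gives the state $X_{s-1}$. By \eqref{eq:safe}, we get $p(Y_s(\psi_s))\le p(X_{s-1})$.

Lemma~\ref{lem:teams} now gives $A\in\Ppoly$.
\end{proof}

\subsection{Kidney exchange with a side constraint}

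The class in Theorem~\ref{th:lung} restricts the possible lists, and its proof lets an agent overstate her cap. Under a stronger assumption, we can dispense with both features by using a constraint $\rho$. In a \emph{kidney exchange market}, each agent owns one item, and her targets are single items of other agents.

\begin{theorem}\label{th:kidney}
Suppose that $\NP\cap\coNP\not\subseteq\Ppoly$. There is a class of kidney exchange markets in which every agent may accept any set of other agents' items, the constraint $\rho$ permits only pairwise swaps and can be checked in polynomial time, and the following hold.
\begin{enumerate}
\item A deterministic polynomial-time algorithm has ratio $1+O(1/\log n)$.
\item No polynomial-time strategyproof mechanism has ratio $n^{1-\varepsilon}$ for any $\varepsilon>0$. This holds even if agents can misreport only by hiding acceptable items.
\end{enumerate}
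\end{theorem}
\begin{proof}
Fix $A\in(\NP\cap\coNP)\setminus\Ppoly$. A string of length $m$ has a \emph{yes-certificate} if it is in $A$ and a \emph{no-certificate} otherwise, and it never has both. Certificates have length $r\ge1$, polynomial in $m$. By appending a parity bit, we ensure that no two no-certificates differ in exactly one position.

A team has public strings $\chi_1,\dots,\chi_L\in\{0,1\}^m$. For each \emph{position} $(t,j)$ with $1\le t\le L$ and $1\le j\le r$, it has two \emph{rows} of $r$ agents. The positions with first coordinate $t$ form \emph{block} $t$. Every agent in a row has four \emph{partners} of her own, labelled by the pairs in $\{0,1\}^2$.

In a \emph{configuration} of the team, every row agent swaps with one of her partners. Within a row, all chosen labels must have the same first entry. A row then \emph{spells} a pair $(b,a)$, where the \emph{bit} $b$ is the common first entry and the \emph{tag} $a\in\{0,1\}^r$ lists the second entries. Let $y_t\in\{0,1\}^r$ list the bits of the first rows at $(t,1),\dots,(t,r)$.

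A configuration has a \emph{clash} if, at some position $(t,j)$ with $t<L$, the two rows spell different bits and the XOR of their tags is not a no-certificate for $\chi_{t+1}$. A configuration with a clash has level $L$. Otherwise its level is the largest $s\ge0$ such that $y_t$ is a yes-certificate for $\chi_t$ for all $1\le t\le s$.

The outside agents form $T$ designated pairs. The constraint $\rho$ permits the endowment allocation. It also permits any allocation that consists of one configuration of one team, of some level $s$, together with swaps within at most $T_s$ designated pairs. It permits nothing else. An S-IR allocation of the second kind with $h$ outside swaps has welfare $G+2h$, where $G=4Lr^2\ge2m$. So the class has the form described in Section~\ref{sec:teams}.

\emph{Part (i).} We consider only swaps that both parties accept. Different rows can be chosen independently. The tags that a row can spell with a given bit form a subcube of $\{0,1\}^r$, possibly empty. We can therefore discard the teams that have no configuration.

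For each remaining team, we can find a clash if one is possible. Fix a position and an assignment of different bits to its two rows. The possible XORs of their tags again form a subcube. If it has one point, we test that point. If it has more, it contains two points that differ in exactly one position, and one of them is not a no-certificate. A clash gives the highest level $L$.

If no clash is possible, we take any configuration. Let $s$ be the highest level that the team can attain. For $1\le t<s$, the string $\chi_{t+1}$ is in $A$ and has no no-certificate. So the two rows at a position $(t,j)$ cannot spell different bits. As they are chosen independently, each can spell only one bit. Thus $y_1,\dots,y_{s-1}$ are the same in all configurations, and our configuration has level at least $s-1$.

We add as many outside swaps as possible and return the best team's allocation. If $h$ designated pairs accept their swap, then \eqref{eq:step} and $G\ge2m$ give
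\[
G+2\min\{h,T_s\}\ \le\ (1+1/m)\bigl(G+2\min\{h,T_{s-1}\}\bigr).
\]
The ratio is therefore at most $1+1/m$.

\emph{Part (ii).} We apply Lemma~\ref{lem:teams}. Every partner and every outside agent accepts only the item of her designated counterpart. Draw $\varphi_t\sim\mu$ and $\psi_t\sim\nu$ independently for $1\le t\le L$. Let $w_t$ be the first yes-certificate for $\varphi_t$, let $u_t$ be the first no-certificate for $\psi_t$, and put $u_{L+1}=0^r$. Draw independent uniform tags $a_{t,j}\in\{0,1\}^r$.
\begin{itemize}
\item Block $t$ is \emph{pinned} if, for every $j$, the agents in both rows at $(t,j)$ accept only the partners that spell $(w_{t,j},a_{t,j})$.
\item Block $t$ is \emph{open} if, for every $j$, they accept exactly the partners that spell $(0,a_{t,j})$ and the partners that spell $(1,a_{t,j}\oplus u_{t+1})$.
\end{itemize}
The state $X_s$ has strings $\varphi_1,\dots,\varphi_s,\psi_{s+1},\dots,\psi_L$. Its first $s$ blocks are pinned and the rest are open. The state $Y_s(\chi)$ is $X_{s-1}$ with $\psi_s$ replaced by $\chi$. Property (i) of Lemma~\ref{lem:teams} is immediate.

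In $X_0$, two rows with different bits at $(t,j)$ have tags whose XOR is $u_{t+1}$. So there is no clash. Since $\psi_1$ has no yes-certificate, the level is $0$. In $X_L$, the unique configuration has level $L$. This proves property (ii).

The open blocks of $X_{s-1}$ use $u_{s+1},\dots,u_{L+1}$ but not $u_s$. Hence the definition of $Y_s(\chi)$ involves neither $\varphi_s$ nor $\psi_s$, and we may use these as the samples in property (iii). Since $Y_s(\psi_s)=X_{s-1}$, the second inequality in (iii) holds with equality.

For the first inequality, start from $Y_s(\varphi_s)$. For every $j$, let the row agents at $(s,j)$ hide, one at a time, the partner whose bit differs from $w_{s,j}$. A row agent is satisfied exactly when her team is active. By \eqref{eq:safe}, no such step raises the probability of being active. The remaining tag at $(s,j)$ is $a_{s,j}$ or $a_{s,j}\oplus u_{s+1}$. In either case, it is uniform and independent of all strings and all other tags. So the resulting state is distributed as $X_s$, and $p(X_s)\le p(Y_s(\varphi_s))$.

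Lemma~\ref{lem:teams} gives $A\in\Ppoly$, a contradiction.
\end{proof}

\section{Conclusions}

Under single-minded dichotomous preferences, strategyproofness costs no welfare when computation is unlimited. Under standard complexity assumptions, it can cost almost all of the welfare in polynomial time, even where nearly optimal allocations are easy to find. In dealer markets, strategyproof approximation within $n^{1-\varepsilon}$ is already as hard as exact optimization. Consequently, unless $\NP=\RP$, there is no general efficient way to turn approximation algorithms into comparably good strategyproof mechanisms for this model.

Our classes are constructed for the proofs. Each ties many agents to one decision, through a large exchange or through a side constraint. The results do not settle the question of \citet{ES24} on the best efficient strategyproof ratio for single-item exchange with a fixed cycle bound and no other constraint. Whether a gap exists there remains open.

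\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2007)]{ABS07}
D.~Abraham, A.~Blum, and T.~Sandholm. Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. In \emph{Proceedings of ACM EC}, 2007.

\bibitem[Aziz(2019)]{Aziz19}
H.~Aziz. Strategyproof multi-item exchange under single-minded dichotomous preferences. arXiv:1905.10778, 2019.

\bibitem[Babaioff et~al.(2023)]{BDR23}
M.~Babaioff, S.~Dobzinski, and S.~Ron. On the computational complexity of mechanism design in single-crossing settings. arXiv:2305.13247, 2023.

\bibitem[Caragiannis et~al.(2026)]{CGHZ26}
I.~Caragiannis, T.~F. Gawron, K.~A. Hansen, and Y.~Zhang. Kidney exchange with dual donors. arXiv:2610.41466, 2026.

\bibitem[Chawla et~al.(2012)]{CIL12}
S.~Chawla, N.~Immorlica, and B.~Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067; conference version in \emph{Proceedings of STOC}, 2012.

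\bibitem[Conitzer and Sandholm(2004)]{CS04}
V.~Conitzer and T.~Sandholm. Computational criticisms of the revelation principle. In \emph{Proceedings of ACM EC}, 2004.

\bibitem[Dobzinski(2009)]{Dob09}
S.~Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem[Dobzinski(2011)]{Dob11}
S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{Proceedings of STOC}, 2011.

\bibitem[Dobzinski and Vondr\'ak(2012)]{DoV12}
S.~Dobzinski and J.~Vondr\'ak. The computational complexity of truthfulness in combinatorial auctions. In \emph{Proceedings of ACM EC}, 2012.

\bibitem[Dughmi and Ghosh(2010)]{DG10}
S.~Dughmi and A.~Ghosh. Truthful assignment without money. In \emph{Proceedings of ACM EC}, 2010.

\bibitem[Dughmi and Vondr\'ak(2011)]{DuV11}
S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{Proceedings of FOCS}, 2011.

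\bibitem[Emek and Shpiro(2024)]{ES24}
Y.~Emek and M.-E. Shpiro. Barter exchange with bounded trading cycles. arXiv:2410.06683, 2024.

\bibitem[Ergin et~al.(2017)]{ESU17}
H.~Ergin, T.~S\"onmez, and M.~U. \"Unver. Dual-donor organ exchange. \emph{Econometrica}, 85(5), 2017.

\bibitem[Goemans and Williamson(1994)]{GW94}
M.~X. Goemans and D.~P. Williamson. New $3/4$-approximation algorithms for the maximum satisfiability problem. \emph{SIAM Journal on Discrete Mathematics}, 7(4), 1994.

\bibitem[Hatfield(2005)]{Hat05}
J.~W. Hatfield. Pairwise kidney exchange: Comment. \emph{Journal of Economic Theory}, 125:189--193, 2005.

\bibitem[Lipton and Young(1994)]{LY94}
R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{Proceedings of STOC}, 1994.

\bibitem[Luo and Tang(2015)]{LT15}
S.~Luo and P.~Tang. Mechanism design and implementation for lung exchange. In \emph{Proceedings of IJCAI}, 2015.

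\bibitem[Nisan and Ronen(2007)]{NR07}
N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.

\bibitem[Papadimitriou et~al.(2008)]{PSS08}
C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{Proceedings of FOCS}, 2008.

\bibitem[Pass and Seth(2014)]{PS14}
R.~Pass and K.~Seth. On the impossibility of black-box transformations in mechanism design. In \emph{Proceedings of SAGT}, 2014.

\bibitem[Procaccia and Tennenholtz(2013)]{PT13}
A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem[Roth et~al.(2005)]{RSU05}
A.~E. Roth, T.~S\"onmez, and M.~U. \"Unver. Pairwise kidney exchange. \emph{Journal of Economic Theory}, 125:151--188, 2005.

\end{thebibliography}
\end{document}
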